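\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\rP}{\rho_{\mathrm{P}}}
\newcommand{\fin}{\hfill$\Diamond$}

\begin{document}

\title{Exact gauges of qualitative robustness for estimators in linear processes}
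\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds on the gauge of qualitative robustness are established for arbitrary Borel estimators in causal linear processes with summable filters. The innovations are i.i.d., centered and of finite variance, and their law is perturbed in the weak topology. In the full AR(1) model, which includes white noise and discrete innovations, a consistent estimator of the coefficient that is $\psi$-robust over all sample sizes exists if and only if $\psi$ grows at least logarithmically. For every other gauge only constant estimators are $\psi$-robust. In any model containing white noise, a nonconstant statistic whose law is weakly continuous in the innovation law exists if and only if all transfer functions are rational with a common denominator. The exact gauge is also found for the class of all filters below a regularly decaying envelope. In that class the lower bound extends to asymptotic robustness.
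\end{abstract}

\section{Introduction}\label{sec intro}

Let $\cM$ be the set of all Borel probability measures on $\R$ with mean zero and finite, nonzero variance. Let $\cC$ be the set of all \emph{filters}, that is, of all absolutely summable real sequences $c=(c_k)_{k\ge0}$ with $c_0=1$. For $\theta=(c,\mu)\in\cC\times\cM$, let $\pr^\theta$ be the law of
\begin{equation}\label{eq process}
 X_t=\sum_{k=0}^\infty c_kZ_{t-k},\qquad t\in\N,
\end{equation}
where the innovations $Z_s$, $s\in\Z$, are i.i.d.\ according to $\mu$. The filters $c^{(a)}:=(a^k)_{k\ge0}$, $|a|<1$, form the AR(1) class $\cC_{\rm AR}$, and $c^{(0)}=(1,0,0,\ldots)$ gives white noise. The distance between two parameters is the larger of $\|c-c'\|_1$ and $d_{\rm w}(\mu,\mu')$, where $d_{\rm w}$ metrizes the weak topology.

An estimator is a Borel map $\widehat T_n$ from $\R^n$ to a complete and separable metric space $\Sigma$. It is evaluated at $\bX:=(X_1,\ldots,X_n)$, and its law under $\pr^\theta$ is denoted by $Q_n^\theta$. Let $\rP$ be the Prohorov metric. In Z\"ahle's extension \cite{Z16} of Hampel's definition \cite{H71}, the sequence $(\widehat T_n)$ is \emph{robust} on a parameter set $\Theta_0$ if, given $\theta\in\Theta_0$ and $\varepsilon>0$, one has
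$$
 \rP(Q_n^\theta,Q_n^{\theta'})\le\varepsilon\qquad\mbox{for all }n\in\N
$$
whenever $\theta'\in\Theta_0$ is sufficiently close to $\theta$. It is \emph{asymptotically robust} if this is required only for $n\ge n_0(\theta,\varepsilon)$.

By a \emph{gauge} we mean a continuous even function $\psi:\R\to[1,\infty)$ which is nondecreasing on $[0,\infty)$. Examples are $\psi_p(x):=(1+|x|)^p$, $p\ge0$, and $\psi_{\log}(x):=\log(e+|x|)$. A set $\cM_0\subset\cM$ is \emph{locally uniformly $\psi$-integrating} if, given $\mu\in\cM_0$ and $\varepsilon>0$, there is an $\alpha$ such that $\int\psi\eins_{\{\psi\ge\alpha\}}\,d\mu'\le\varepsilon$ for all $\mu'\in\cM_0$ in some weak neighborhood of $\mu$. Part (i) of the following definition transfers the notion of $\psi$-robustness from the plug-in estimators of \cite{KSZ14,Z16} to the model (\ref{eq process}).

\begin{definition}\label{def main}
Let $\psi$ be a gauge, $\cC_0\subset\cC$, and $c\in\cC$.

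(i) The sequence $(\widehat T_n)$ is said to be (asymptotically) $\psi$-robust over $\cC_0$ if it is (asymptotically) robust on $\cC_0\times\cM_0$ for every locally uniformly $\psi$-integrating set $\cM_0\subset\cM$.

(ii) A single Borel map $T:\R^n\to\Sigma$ is said to be $\psi$-stable at $c$ if $\mu\mapsto\pr^{(c,\mu)}\circ T(\bX)^{-1}$ is weakly continuous on every locally uniformly $\psi$-integrating set $\cM_0\subset\cM$.
\end{definition}

The slower $\psi$ grows, the stronger these properties are. The strongest, $\psi_0$-robustness, is Hampel robustness on the whole of $\cC_0\times\cM$.

It was shown in Section 3.3 of \cite{Z16} that the Yule--Walker estimator of $a$ is robust on $\cC_{\rm AR}\times\cM_0$ if $\cM_0$ is a locally uniformly $\psi_2$-integrating set of absolutely continuous laws. One may ask how far the gauge $\psi_2$ can be lowered, and whether a better estimator needs no gauge at all. We will see that the exact gauge for the Yule--Walker estimator is $\psi_{\log}$. Our main finding is that in the AR(1) model of \cite{Z16} no other estimator does better: unless $\psi$ grows at least logarithmically, every $\psi$-robust estimator is a constant function of the data. We also characterize, among all models that contain white noise, those which admit a nonconstant $\psi_0$-stable statistic. Finally, we find the exact gauge for classes of filters defined by a regular rate of decay.

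The converse Hampel theorems in \cite{KSZ14,KSZ17,Z16} deduce non-robustness from a discontinuity of the estimated aspect. They give nothing here, because $(a,\mu)\mapsto a$ is continuous. Earlier positive results for dependent observations measure perturbations on the level of the observed process \cite{BFY87,PKG79} or of its marginal law \cite{Z15}. In particular, Boente, Fraiman and Yohai \cite{BFY87} proved resistance of GM-estimators for autoregressions. This is compatible with our results, since a small change of $\mu$ can produce an outlier in the remote past that affects every observation. On the side of upper bounds, it is well known that sample autocorrelations can be consistent without second moments \cite{DR85}. Yohai and Maronna \cite{YM77} obtained $\sqrt n$-consistency of Yule--Walker estimators for a fixed symmetric innovation law with a logarithmic moment.

The lower bounds use two classical ideas. Rare and distant contamination goes back to Bahadur and Savage \cite{BS56}. The polynomial dependence of an expectation on the law of finitely many i.i.d.\ variables is basic to the theory of unbiased estimation \cite{BL69,H46}. In the AR(1) model contamination alone does not suffice, because a remote outlier hides only one direction in $\R^n$ and even makes $a$ easier to estimate. We use it instead to show that the law of a stable statistic is a polynomial in $\mu$, although $\bX$ depends on infinitely many innovations. It follows that the statistic has only countably many essential cluster values along each line parallel to $(1,a,\ldots,a^{n-1})$. A connectedness argument then combines $n$ different values of $a$.

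Section \ref{sec results} states the results, Section \ref{sec examples} contains examples, and Section \ref{sec proofs} contains the proofs. We close the Introduction with two remarks on Definition \ref{def main}.

\begin{remark}\label{rem stable}
Each member of a sequence that is $\psi$-robust over $\cC_0$ is $\psi$-stable at every $c\in\cC_0$. Stability is a much weaker requirement, since both $n$ and $c$ are kept fixed.\fin
\end{remark}

\begin{remark}\label{rem reduction}
If $T$ is $\psi$-stable at $c$, then so is $f\circ T$ for every continuous $f:\Sigma\to[0,1]$. Such functions separate points. To show that stable statistics are constant we may therefore assume $\Sigma=[0,1]$.\fin
\end{remark}

\section{Lower bounds, and estimators that attain them}\label{sec results}

We start with the gauge $\psi_0\equiv1$. The transfer function of a filter $c$ is $c(z):=\sum_{k\ge0}c_kz^k$.

\begin{theorem}\label{thm rational}
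Let $n\in\N$, and let $\cC_0\subset\cC$ contain $c^{(0)}$. Then the following conditions are equivalent:
\begin{itemize}
\item[(i)] Some nonconstant Borel map $T:\R^n\to\R$ is $\psi_0$-stable at every $c\in\cC_0$.
\item[(ii)] There is a real polynomial $P\ne0$ of degree less than $n$ such that $P(z)c(z)$ is a polynomial for every $c\in\cC_0$.
\end{itemize}
\end{theorem}

The next two lower bounds are attained by sample autocorrelations. For $h\in\N$ set
$$
 r_h(c):=\frac{\sum_{k\ge0}c_kc_{k+h}}{\sum_{k\ge0}c_k^2},\qquad
 \widehat r_{n,h}(x):=\frac{\sum_{t=1}^{n-h}x_tx_{t+h}}{1+\sum_{t=1}^nx_t^2}.
$$
The $1$ in the denominator only serves to make $\widehat r_{n,h}$ continuous at the origin. Note that $r_1(c^{(a)})=a$. Consistency always means convergence in probability at every parameter of the model.

\begin{theorem}\label{thm ar}
For any gauge $\psi$ the following assertions hold:
\begin{itemize}
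\item[(i)] Assume $\liminf_{x\to\infty}\psi(x)/\log x=0$. If a Borel map $T:\R^n\to\Sigma$ is $\psi$-stable at $c^{(a)}$ for $a=0$ and for $n$ distinct nonzero values $a\in(-1,1)$, then $T$ is constant. In particular, no consistent sequence of estimators for $a$ is $\psi$-robust over $\cC_{\rm AR}$.
\item[(ii)] Assume $\liminf_{x\to\infty}\psi(x)/\log x>0$. Then $(\widehat r_{n,1})$ is consistent for $a$ and $\psi$-robust over $\cC_{\rm AR}$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem scope}
The lower bounds in Theorems \ref{thm rational} and \ref{thm ar} concern fixed sample sizes and make no claim about asymptotic robustness. White noise and discrete innovation laws enter their proofs only through Lemma \ref{lem white}, whose conclusion is obvious for continuous $T$. For continuous $T$, both lower bounds thus remain true without white noise and with stability required only among absolutely continuous laws. Whether this also holds for discontinuous $T$, up to null sets, is left open.\fin
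\end{remark}

An \emph{envelope} is a nonincreasing summable sequence $b=(b_k)_{k\ge0}$ with $b_0\ge1$. It determines a class of filters and a gauge,
$$
 \cC_b:=\{c\in\cC:\ |c_k|\le b_k\mbox{ for all }k\},\qquad
 \psi_b(x):=1+\sum_{k=0}^\infty\min\{1,b_k|x|\}.
$$
We call $b$ \emph{regular} if all $b_k$ are positive and, for some $\kappa<\infty$,
$$
 \sum_{j\ge k}b_j\le\kappa\,(k+1)\,b_k\qquad\mbox{for all }k\ge0.
$$
In this case, splitting the sum at $N_b(x):=\#\{k:b_k|x|\ge1\}$ gives
\begin{equation}\label{eq counting}
 1+N_b\le\psi_b\le(1+\kappa)(1+N_b).
\end{equation}

\begin{theorem}\label{thm envelope}
For any regular envelope $b$ and any gauge $\psi$ the following assertions hold:
\begin{itemize}
\item[(i)] Assume $\liminf_{x\to\infty}\psi(x)/\psi_b(x)=0$. If $(\widehat T_n)$ is asymptotically $\psi$-robust over $\cC_b$, then $\rP(Q_n^\theta,Q_n^{\theta'})\to0$ for any $\theta,\theta'\in\cC_b\times\cM$ whose innovation laws integrate $\psi$. If $(\widehat T_n)$ is $\psi$-robust over $\cC_b$, then every $\widehat T_n$ is constant.
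\item[(ii)] Assume $\liminf_{x\to\infty}\psi(x)/\psi_b(x)>0$. Then, for every $h\in\N$, the sequence $(\widehat r_{n,h})$ is consistent for $r_h(c)$ and $\psi$-robust over $\cC_b$.
\end{itemize}
\end{theorem}

The last theorem replaces the sufficient condition of \cite{Z16} by a necessary and sufficient one. It concerns the estimator used there,
$$
 \widehat a_n(x):=\frac{n}{n-1}\,\frac{\sum_{t=1}^{n-1}x_tx_{t+1}}{\sum_{t=1}^nx_t^2},
$$
where $\widehat a_n(x):=0$ if $x=0$ or $n=1$.

\begin{theorem}\label{thm yw}
Let $\cC_0\subset\cC_{\rm AR}$ contain a filter other than $c^{(0)}$, and let $\cM_0\subset\cM$ consist of absolutely continuous laws. Then $(\widehat a_n)$ is robust on $\cC_0\times\cM_0$ if and only if $\cM_0$ is locally uniformly $\psi_{\log}$-integrating.
\end{theorem}

\section{Examples}\label{sec examples}

\subsection{Small models}

Fast decay of the filters does not ensure Hampel robustness, even if there are only two of them.

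\begin{example}
Let $\cC_0$ consist of $c^{(0)}$ and $(1/k!)_{k\ge0}$. The function $e^z$ is not rational. By Theorem \ref{thm rational}, every sequence that is $\psi_0$-robust over $\cC_0$ consists of constants.\fin
\end{example}

In the AR(1) model, on the other hand, the obstruction needs infinitely many coefficients.

\begin{corollary}\label{cor finite}
Let $0\in A\subset(-1,1)$ and $\cC_0:=\{c^{(a)}:a\in A\}$. A nonconstant statistic of $n$ observations that is $\psi_0$-stable at every $c\in\cC_0$ exists if and only if $\#A\le n$. A consistent sequence of estimators for $a$ that is $\psi_0$-robust over $\cC_0$ exists if and only if $A$ is finite.
\end{corollary}

\begin{proof}
Since $c^{(a)}(z)=1/(1-az)$, the first claim and the necessity in the second follow from Theorem \ref{thm rational}.

Now let $\#A=q+1$ with $q\in\N$; the case $\#A=1$ is trivial. Write $P(z):=\prod_{a\in A}(1-az)=\sum_{i=0}^qp_iz^i$. Under the filter $c^{(a)}$, the observable variables $\sum_{i=0}^qp_iX_{t+q-i}$, $1\le t\le n-q$, are a sample from the linear process with polynomial transfer function $P(z)/(1-az)$. Its first $q$ autocorrelations determine $\lambda\mapsto|P(e^{i\lambda})|^2/|1-ae^{i\lambda}|^2$ up to a constant factor, and so they determine $a$. As $A$ is finite, some continuous $f:\R^q\to\R$ maps each of these autocorrelation vectors to its $a$.

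Apply $f$ to the sample autocorrelations of the filtered sample, and use a constant if $n\le q$. Consistency and robustness follow from Lemma \ref{lem upper} below and the subsequence argument after it. Indeed, the envelope can be chosen with finite support, in which case (\ref{eq ui}) is just tightness.
\end{proof}

In particular, the number $n$ of nonzero coefficients in Theorem \ref{thm ar}\,(i) cannot be reduced.

\subsection{The best possible degree of robustness}

As for plug-in estimators \cite{KSZ14,Z16}, define the index of robustness of $(\widehat T_n)$ over $\cC_0$ as the reciprocal of $\inf\{p\ge0:(\widehat T_n)\mbox{ is $\psi_p$-robust over }\cC_0\}$. The gauge $\psi_2$ corresponds to the index $1/2$.

\begin{example}
By Theorem \ref{thm ar}, the sequence $(\widehat r_{n,1})$ has index $\infty$ over $\cC_{\rm AR}$. Nevertheless no consistent sequence of estimators for $a$ is Hampel robust.\fin
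\end{example}

\begin{example}
For $\beta>1$ the envelope $b_k=(k+1)^{-\beta}$ is regular, and by (\ref{eq counting}) the gauge $\psi_b$ is of the order of $\psi_{1/\beta}$. By Theorem \ref{thm envelope}, the sample autocorrelations have index exactly $\beta$ over $\cC_b$. No consistent sequence of estimators for any nonconstant aspect of $(c,\mu)$ has a larger index. This remains true if the index is defined through asymptotic robustness.\fin
\end{example}

\section{Proofs of the results of Section \ref{sec results}}\label{sec proofs}

The total variation distance is $\dtv(\nu,\nu'):=\sup_F|\nu[F]-\nu'[F]|$. It dominates $\rP$.

Let $\mu\in\cM$, $\varepsilon\in(0,1]$ and $L>0$. Let $B$, $Y$, $U$ be independent, with $B$ Bernoulli of mean $\varepsilon$, $Y$ of law $\mu$, and $U$ uniform on $[-1,1]$. We denote by $\mu_{\varepsilon,L}\in\cM$ the law of
\begin{equation}\label{eq contamination}
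 (1-B)Y+BLU.
\end{equation}
Assume $\int\psi\,d\mu<\infty$ and $\varepsilon_m\psi(L_m)\to0$. Then $\mu_{\varepsilon_m,L_m}\to\mu$ weakly, and
$$
 \sup_m\int\psi\eins_{\{\psi\ge\alpha\}}\,d\mu_{\varepsilon_m,L_m}
 \le\int\psi\eins_{\{\psi\ge\alpha\}}\,d\mu+\sup_m\varepsilon_m\psi(L_m)\eins_{\{\psi(L_m)\ge\alpha\}}\longrightarrow0
$$
as $\alpha\to\infty$. Thus finitely many such sequences, together with their limits, form a locally uniformly $\psi$-integrating set.

\subsection{A criterion for constancy}

Fix $n$. For $c\in\cC$ set $c_k:=0$ for $k<0$, and write
$$
 \bX=\sum_{j=0}^\infty\zeta_jv_j,\qquad\zeta_j:=Z_{n-j},\qquad v_j:=(c_{j-n+1},\ldots,c_{j-1},c_j)\in\R^n.
$$
We have $\sum_j\|v_j\|<\infty$, and $v_0,\ldots,v_{n-1}$ is a basis of $\R^n$ because $c_0=1$. The subspaces ${\rm span}\{v_j:j\ge k\}$ decrease in $k$. So there are a subspace $V_c$ and an integer $d=d(c)\ge n$ with
$$
 {\rm span}\{v_j:j\ge k\}=V_c\qquad\mbox{for all }k\ge d.
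$$
A \emph{block} is a finite set $J\subset\{d,d+1,\ldots\}$ such that $\{v_j:j\in J\}$ spans $V_c$. There are infinitely many pairwise disjoint blocks. For $c=c^{(a)}$ with $a\ne0$, the space $V_c$ is spanned by $(1,a,\ldots,a^{n-1})$.

We say that $c$ is \emph{$\psi$-admissible} if $V_c\ne\{0\}$ and one of the following conditions holds:
\begin{itemize}
\item[(a)] $\psi=\psi_0$.
\item[(b)] $c\in\cC_{\rm AR}$ and $\liminf_{x\to\infty}\psi(x)/\log x=0$.
\end{itemize}

\begin{proposition}\label{prop constant}
Let $\cC_1$ be a set of $\psi$-admissible filters such that the spaces $V_c$, $c\in\cC_1$, together span $\R^n$. If a Borel map $T:\R^n\to[0,1]$ is $\psi$-stable at $c^{(0)}$ and at every $c\in\cC_1$, then $T$ is constant.
\end{proposition}

The proof needs four lemmas, in all of which $T:\R^n\to[0,1]$ is a Borel map.

\begin{lemma}\label{lem poly}
Let $T$ be $\psi$-stable at a $\psi$-admissible filter $c$. Let $f:[0,1]\to[0,1]$ be continuous, and let $\nu_0,\nu_1\in\cM$ have compact supports. Then
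$$
 \Phi(p):=\ex^{(c,(1-p)\nu_0+p\nu_1)}[f(T(\bX))],\qquad p\in[0,1],
$$
is a polynomial of degree at most $d$.
\end{lemma}

\begin{proof}
Set $g:=f\circ T$ and $\mu:=(1-p)\nu_0+p\nu_1$. Represent innovations of law $\mu_{\varepsilon,L}$ as $\zeta_j=(1-B_j)Y_j+B_jLU_j$, according to (\ref{eq contamination}). Put
$$
 H:=\sum_{j<d}Y_jv_j,\qquad W:=L\sum_{j\ge d}B_jU_jv_j,\qquad R:=\sum_{j\ge d}(1-B_j)Y_jv_j.
$$
Then $\bX=H+W+R$ outside an event of probability at most $d\varepsilon$. Moreover $R\in V_c$ and $\|R\|\le C$, where $C$ does not depend on $p,\varepsilon,L$. Conditioning on the sequences $B=(B_j)$ and $(Y_j)$ yields
\begin{equation}\label{eq mask}
 \big|\ex^{(c,\mu_{\varepsilon,L})}[g(\bX)]-\ex[g(H+W)]\big|\le d\varepsilon+\Delta(\varepsilon,L),
\end{equation}
where
$$
 \Delta(\varepsilon,L):=\ex\Big[\sup_{y\in V_c,\,\|y\|\le C}\dtv\big(\law(W+y\,|\,B),\law(W\,|\,B)\big)\Big].
$$
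We claim that there are $\varepsilon_m,L_m$ with $\varepsilon_m\psi(L_m)\to0$ and $\Delta(\varepsilon_m,L_m)\to0$.

In case (a), fix $\varepsilon>0$. Almost surely $B_j=1$ for all $j$ in some block. Then the conditional law of $W/L$ has a Lebesgue density on $V_c$, which does not depend on $L$. Continuity of translations in $L^1$ and dominated convergence give $\Delta(\varepsilon,L)\to0$ as $L\to\infty$. So we may take $\varepsilon_m:=1/m$ and $L_m$ large.

In case (b), we have $v_{d+i}=a^iv_d\ne0$ for $i\ge0$. Let $I:=\min\{i\ge0:B_{d+i}=1\}$. Given $B$, the vector $W$ contains the independent summand $La^IU_{d+I}v_d$. Distinguishing whether or not $|a|^I\ge L^{-1/2}$, we obtain for $L>1$
$$
 \Delta(\varepsilon,L)\le\frac{C}{\|v_d\|\sqrt L}+\exp\Big(-\frac{\varepsilon\log L}{2\log(1/|a|)}\Big).
$$
Choose $e\le L_m\to\infty$ with $\psi(L_m)/\log L_m\to0$, and set $\varepsilon_m:=(\psi(L_m)\log L_m)^{-1/2}$. Then $\varepsilon_m\psi(L_m)\to0$ and $\varepsilon_m\log L_m\to\infty$. This proves the claim.

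Let $W_m$ be the vector $W$ belonging to $(\varepsilon_m,L_m)$. Stability and (\ref{eq mask}) give $\Phi(p)=\lim_m\ex[g(H+W_m)]$. The vector $W_m$ is independent of $Y_0,\ldots,Y_{d-1}$, and its law does not depend on $p$. Hence each $\ex[g(H+W_m)]$ is a polynomial in $p$ of degree at most $d$, and so is the pointwise limit.
\end{proof}

Let $\Gamma\subset\R^n\times[0,1]$ be the support of the image of Lebesgue measure under $x\mapsto(x,T(x))$. This set is closed, and $(x,T(x))\in\Gamma$ for almost all $x$. Its section $\Gamma(x)$ consists of the \emph{essential cluster values} of $T$ at $x$. These are the numbers $\tau$ for which
$$
 \{y:\ \|y-x\|<r,\ |T(y)-\tau|<r\}
$$
has positive Lebesgue measure for every $r>0$. For $F\subset\R^n$ set $\Gamma(F):=\bigcup_{x\in F}\Gamma(x)$.

For a finite set $E\subset\R$ with $0\in E=-E$, let
$$
 K(E):=\Big\{\sum_{j\ge0}w_jv_j:\ w_j\in E\mbox{ for all }j,\ \#\{j:w_j\ne0\}\le d\Big\}.
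$$
Since $v_j\to0$, the set $K(E)$ is compact. Indeed, along a subsequence of any sequence in $K(E)$ the number of nonzero coefficients and their values are fixed, and each of their indices is either fixed or tends to infinity.

\begin{lemma}\label{lem rare}
Let $T$ be $\psi$-stable at a $\psi$-admissible filter $c$. If $x=\sum_{j<N}w_jv_j$ with $N\in\N$ and all $w_j\in E$, then $\Gamma(x)\subset\Gamma(K(E))$.
\end{lemma}

\begin{proof}
Suppose that $\tau\in\Gamma(x)\setminus\Gamma(K(E))$. The compact set $K(E)\times\{\tau\}$ is disjoint from $\Gamma$. So there is an $r\in(0,1)$ such that $|T(y)-\tau|\ge r$ for almost all $y$ with ${\rm dist}(y,K(E))<r$. Set $f(u):=\max\{r-|u-\tau|,0\}$, and choose $\delta>0$ and an integer $M>d$ with
$$
 \delta\sum_{j\ge0}\|v_j\|+(\max E)\sum_{j\ge M}\|v_j\|<r.
$$
Consider the innovations $\zeta_j:=\delta U_j+B_je_j$. Here $U_j$ is uniform on $[-1,1]$, $B_j$ is Bernoulli of mean $p$, $e_j$ is uniform on $E$, and all these variables are independent. By Lemma \ref{lem poly}, $\Phi(p)=\ex[f(T(\bX))]$ is a polynomial of degree at most $d$. Write
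\begin{equation}\label{eq smoothing}
 \bX=\delta\sum_{j<n}U_jv_j+\bX'.
\end{equation}
The two terms are independent, and the first is uniformly distributed on a neighborhood of the origin. In particular, $\bX$ has a Lebesgue density.

If at most $d$ of $B_0,\ldots,B_{M-1}$ equal $1$, then ${\rm dist}(\bX,K(E))<r$. On this event $f(T(\bX))=0$ almost surely. Therefore
$$
 0\le\Phi(p)\le\binom{M}{d+1}p^{d+1}\qquad\mbox{for all }p\in[0,1].
$$
A polynomial of degree at most $d$ with this property vanishes identically.

On the other hand, for $p=1/2$ the point $x$ lies in the support of $\bX'$. Indeed, the series defining $\bX'$ converges uniformly. For any finite set of indices there is a positive probability that $B_je_j=w_j$ (with $w_j:=0$ for $j\ge N$) and that $U_j$ is as small as we wish. By (\ref{eq smoothing}), the density of $\bX$ is then bounded away from zero near $x$. Since $\tau\in\Gamma(x)$, we obtain $\Phi(1/2)>0$, a contradiction.
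\end{proof}

\begin{lemma}\label{lem countable}
Let $T$ be $\psi$-stable at a $\psi$-admissible filter $c$, and assume that $\Gamma(y)$ is finite for every $y\in\R^n$. Then $\Gamma(x+V_c)$ is countable for every $x\in\R^n$.
\end{lemma}

\begin{proof}
Write $x=\sum_{j<n}z_jv_j$. Let $F_x$ be the countable set of all finite sums of vectors $\lambda v_j$, where $j\ge0$ and $\lambda$ is rational or one of $\pm z_0,\ldots,\pm z_{n-1}$. It suffices to show that $\Gamma(x+V_c)\subset\Gamma(F_x)$.

Let $y\in V_c$ and $\tau\in\Gamma(x+y)$. Choose $d+1$ disjoint blocks $J_0,\ldots,J_d$ with union $J$, and consider the nonempty affine space
$$
 {\cal W}:=\Big\{w\in\R^J:\ \sum_{j\in J}w_jv_j=y\Big\}.
$$
Consider all maps $u:{\cal W}\to\R^n$ of the form $u(w)=\sum_{i=1}^d\lambda_i(w)v_{j_i}$, where each $\lambda_i$ is one of the constants $0,\pm z_j$ or one of the coordinate functions $\pm w_j$. There are countably many such maps.

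For $w\in{\cal W}$, apply Lemma \ref{lem rare} to the point $x+y$ and the set $E$ consisting of $0$, the $\pm z_j$ and the $\pm w_j$. It shows that $\tau\in\Gamma(u(w))$ for one of the maps $u$. Thus the closed sets $\{w:(u(w),\tau)\in\Gamma\}$ cover ${\cal W}$. By Baire's theorem, one of them contains a nonempty relatively open set ${\cal O}\subset{\cal W}$.

The corresponding map $u$ involves at most $d$ coordinates of $w$, so it involves none from some block $J_i$. As $J_i$ is a block, the projection of ${\cal W}$ to $\R^{J\setminus J_i}$ is an affine surjection, and hence an open map. Consequently ${\cal O}$ contains a point $w$ whose coordinates outside $J_i$ are all rational. For this point $u(w)\in F_x$ and $\tau\in\Gamma(u(w))$.
\end{proof}

For a permutation $\sigma$ of $\{1,\ldots,n\}$ write $\sigma x:=(x_{\sigma(1)},\ldots,x_{\sigma(n)})$. Let $\tau_1(x)\le\cdots\le\tau_{n!}(x)$ be the numbers $T(\sigma x)$ in increasing order, repeated according to multiplicity.

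\begin{lemma}\label{lem white}
If $T$ is $\psi$-stable at $c^{(0)}$ for some gauge $\psi$, then $\tau_1,\ldots,\tau_{n!}$ are continuous, and
\begin{equation}\label{eq sections}
 \bigcup_\sigma\Gamma(\sigma x)=\{\tau_1(x),\ldots,\tau_{n!}(x)\}\qquad\mbox{for all }x\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
For nonempty $J\subset\{1,\ldots,n\}$ let $\mu_{x,J}$ be the empirical measure of $(x_j)_{j\in J}$, and let $\bar x_J$ be its mean. For $\eta\in(0,1)$ set $y:=-(1-\eta)\bar x_J/\eta$ and
$$
 \mu_{x,J}^\eta:=(1-\eta)\mu_{x,J}+\tfrac\eta2(\delta_{y-1}+\delta_{y+1})\in\cM.
$$
This law depends weakly continuously on $x$, and its support stays bounded when $x$ does. By stability, $x\mapsto\int T^k\,d(\mu_{x,J}^\eta)^{\otimes n}$ is continuous for every $k\in\N$. It differs from $x\mapsto\int T^k\,d\mu_{x,J}^{\otimes n}$ by at most $n\eta$, so the latter function is continuous as well. Inclusion--exclusion gives
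$$
 \sum_\sigma T(\sigma x)^k=\sum_{J\ne\emptyset}(-1)^{n-\#J}(\#J)^n\int T^k\,d\mu_{x,J}^{\otimes n}.
$$
Hence all power sums of $\tau_1,\ldots,\tau_{n!}$ are continuous. By Newton's identities the coefficients of the polynomial $\prod_i(u-\tau_i(x))$ are continuous in $x$, and so are its ordered roots.

Since $T(\sigma y)$ is always one of the $\tau_i(y)$, continuity gives ``$\subset$'' in (\ref{eq sections}). For the converse, fix $i$ and $r>0$. The finitely many sets $\{y:\|y-x\|<r,\ |T(\sigma y)-\tau_i(x)|<r\}$ cover a neighborhood of $x$, so one of them has positive measure. The same $\sigma$ occurs along a sequence $r\downarrow0$, and for this $\sigma$ we have $\tau_i(x)\in\Gamma(\sigma x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop constant}]
Choose a basis of $\R^n$ from $\bigcup_{c\in\cC_1}V_c$. Let $G$ be the set of all points that have at least $n-1$ rational coordinates in this basis. Then $G$ is a countable union of lines, each contained in some $x+V_c$. By Lemmas \ref{lem white} and \ref{lem countable}, the set $\Gamma(G)$ is countable.

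We now use an argument familiar from dimension theory; cf.\ \cite{HW41}. Call a closed set $F\subset\R^n$ \emph{thin} if $O\setminus F$ is connected and dense in $O$ for every connected open set $O$. Thinness is preserved by homeomorphisms of $\R^n$. It is also preserved by finite unions, as one sees by removing one set after the other.

Every closed set $F$ disjoint from $G$ is thin. To see this, let $O$ first be an open box in the chosen coordinates. Every point of $G\cap O$ is joined within $G\cap O$ to a rational point. Any two rational points are joined by changing one coordinate at a time. So $G\cap O$ is connected and dense in $O$, and the same follows for the larger set $O\setminus F$. In a general connected open set any two points are linked by a finite chain of overlapping open boxes, and each overlap contains points outside $F$. Hence $F$ is thin.

Suppose that some $\tau_i$ is not constant. Choose $\tau\notin\Gamma(G)$ strictly between two of its values. The closed set $F:=\{x:\tau\in\Gamma(x)\}$ is disjoint from $G$. Thus $O:=\R^n\setminus\bigcup_\sigma\sigma^{-1}F$ is connected and dense. By density, the continuous function $\tau_i-\tau$ takes both signs on $O$. By (\ref{eq sections}), it has no zero on $O$. This is impossible.

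So all $\tau_i$ are constant. Since $\tau_i(0)=T(0)$ for every $i$, we conclude that $T\equiv T(0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm rational} and Theorem \ref{thm ar}\,(i)}

Identify $\xi\in\R^n$ with $P(z)=\sum_{t=1}^n\xi_tz^{n-t}$. Then $\langle\xi,v_j\rangle$ is the coefficient of $z^j$ in $P(z)c(z)$. Hence $P(z)c(z)$ is a polynomial if and only if $\xi\perp V_c$; this is Kronecker's classical criterion for rationality.

If condition (ii) of Theorem \ref{thm rational} holds, take $T(x):=\langle\xi,x\rangle$. For each $c\in\cC_0$ the variable $T(\bX)$ is a fixed finite linear combination of innovations, so $T$ is $\psi_0$-stable at $c$. If (ii) fails, then the nonzero spaces $V_c$, $c\in\cC_0$, span $\R^n$. Proposition \ref{prop constant} and Remark \ref{rem reduction} then show that (i) fails.

In Theorem \ref{thm ar}\,(i), the $n$ filters with $a\ne0$ are $\psi$-admissible. The corresponding vectors $(1,a,\ldots,a^{n-1})$ span $\R^n$ by Vandermonde's determinant. The claims follow from Proposition \ref{prop constant} and Remarks \ref{rem stable} and \ref{rem reduction}.\qed

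\subsection{Proof of Theorem \ref{thm envelope}\,(i)}

Choose $L_m$ with $\psi_b(L_m)\ge m^4\psi(L_m)$. Set $\varepsilon_m:=1/(m^2\psi(L_m))$ and $N_m:=N_b(L_m/m)$. Then $\varepsilon_m\psi(L_m)\to0$ and $m\varepsilon_m\to0$. From $\psi_b(L_m)\le m\psi_b(L_m/m)$ and (\ref{eq counting}) we get
$$
 \varepsilon_m(1+N_m)\ge\frac{m}{1+\kappa}\longrightarrow\infty.
$$
Fix $n$ and $\theta=(c,\mu)\in\cC_b\times\cM$ with $\int\psi\,d\mu<\infty$. Define $c^m\in\cC_b$ by
$$
 c_k^m:=\begin{cases}c_k,&k<m,\\ b_k,&k\ge m\mbox{ and $n$ divides }k,\\ 0,&\mbox{otherwise}.\end{cases}
$$
Then $\theta_m:=(c^m,\mu_{\varepsilon_m,L_m})\to\theta$. Represent the innovations under $\theta_m$ as in (\ref{eq contamination}). For $1\le t\le n$ put
$$
 W_t:=L_m\sum_{k\ge m}c_k^mB_{t-k}U_{t-k},\qquad R_t:=\sum_{k\ge0}c_k^m(1-B_{t-k})Y_{t-k}.
$$
We have $\bX=W+R$ outside an event of probability at most $(m+n)\varepsilon_m$.

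Condition on all $B_s$ and $Y_s$. Then $R$ is constant. The variables $W_1,\ldots,W_n$ are independent, because $W_t$ involves only indices congruent to $t$ modulo $n$. If $B_{t-k}=1$ for some multiple $k$ of $n$ with $m\le k<N_m$, then $W_t$ contains an independent summand that is uniform on an interval of length $2L_mb_k\ge2m$. In that case the shift by $R_t$ changes the law of $W_t$ by at most $|R_t|/(2m)$ in total variation. There are at least $(N_m-m)/n-1$ such multiples. Altogether,
$$
 \dtv\big(\law(\bX),\law(W)\big)\le(m+n)\varepsilon_m+n\,e^{-\varepsilon_m((N_m-m)/n-1)}+\frac{n\|b\|_1}{2m}\int|z|\,\mu(dz),
$$
which tends to $0$ as $m\to\infty$. The law of $W$ does not depend on $\theta$. So the same construction for $\theta'$ yields $\theta_m'\to\theta'$ with
\begin{equation}\label{eq merge}
 \lim_{m\to\infty}\dtv\big(Q_n^{\theta_m},Q_n^{\theta_m'}\big)=0.
\end{equation}

The innovation laws of $\theta$, $\theta'$ and of all $\theta_m,\theta_m'$ form a locally uniformly $\psi$-integrating set $\cM_0$ which does not depend on $n$. Let $(\widehat T_n)$ be asymptotically robust on $\cC_b\times\cM_0$, and let $\varepsilon>0$. By (\ref{eq merge}) and the triangle inequality, $\rP(Q_n^\theta,Q_n^{\theta'})\le2\varepsilon$ for all $n\ge\max\{n_0(\theta,\varepsilon),n_0(\theta',\varepsilon)\}$. This is the first claim.

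If $(\widehat T_n)$ is $\psi$-robust, the same argument gives $Q_n^\theta=Q_n^{\theta'}$ for every $n$. Take white noise with innovation law $(1-\eta)\delta_0+\frac\eta2(\delta_{-1}+\delta_1)$ and let $\eta\to0$. This shows that the common law is the Dirac measure at $\widehat T_n(0)$. Every $x\in\R^n$ is an atom of $\mu^{\otimes n}$ for some finitely supported $\mu\in\cM$. Hence $\widehat T_n(x)=\widehat T_n(0)$.\qed

\subsection{Proof of Theorem \ref{thm ar}\,(ii) and Theorem \ref{thm envelope}\,(ii)}\label{sec upper}

\begin{lemma}\label{lem upper}
Let $b$ be any envelope, and let $\theta_m=(c^m,\mu_m)\to\theta=(c,\mu)$ in $\cC_b\times\cM$. Assume that
\begin{equation}\label{eq ui}
 \lim_{u\to\infty}\limsup_{m\to\infty}\int_{\{|z|>u\}}\psi_b\,d\mu_m=0.
\end{equation}
Then the following assertions hold:
\begin{itemize}
\item[(i)] For fixed $n$, the law of $\bX$ under $\pr^{\theta_m}$ converges weakly to its law under $\pr^\theta$.
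\item[(ii)] If $n_m\to\infty$, then $\widehat r_{n_m,h}\to r_h(c)$ for every $h\in\N$, and $\widehat a_{n_m}\to r_1(c)$, in $\pr^{\theta_m}$-probability.
\end{itemize}
\end{lemma}

\begin{proof}
By Skorohod's representation theorem there are i.i.d.\ families $(Z_s,Z_s^1,Z_s^2,\ldots)$, $s\in\Z$, such that $Z_s$ has law $\mu$, $Z_s^m$ has law $\mu_m$, and $D_s^m:=Z_s^m-Z_s\to0$ almost surely. Let $X_t^m$ and $X_t$ be the corresponding linear processes.

The function $\varphi:=\psi_b-1$ is even and subadditive, and $\varphi(x)\le\|b\|_1|x|$. By (\ref{eq ui}), the variables $\varphi(D_0^m)\le\varphi(Z_0^m)+\varphi(Z_0)$ are uniformly integrable. So $\ex[\varphi(D_0^m)]\to0$. For $A_t^m:=\sum_{k\ge0}b_k|D_{t-k}^m|$ we have $\ex[\min\{1,A_t^m\}]\le\ex[\varphi(D_0^m)]$, and therefore $A_t^m\to0$ in probability. Assertion (i) follows from
$$
 |X_t^m-X_t|\le A_t^m+\sum_{k\ge0}|c_k^m-c_k|\,|Z_{t-k}|.
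$$

For (ii) write $n=n_m$. Regard $z:=(Z_t^m)_{1\le t\le n}$, $y:=(Z_t)_{1\le t\le n}$ and $x:=(X_t^m)_{1\le t\le n}$ as elements of $\ell^2(\Z)$ by adding zeros. Let $S$ be the shift $(Sz)_t:=z_{t-1}$, and set $0/0:=0$. By Chebyshev's inequality, $\frac1n\sum_t\min\{1,z_t^2\}$ converges in probability to $\ex[\min\{1,Z_0^2\}]>0$. Hence
\begin{equation}\label{eq norm}
 \sqrt n=O_\pr(\|z\|).
\end{equation}

\emph{Step 1.} We show that $\langle z,S^kz\rangle=o_\pr(\|z\|^2)$ for fixed $k\ne0$. Choose $\eta_m\to0$ such that $p_m:=\pr[|D_0^m|>\eta_m]\to0$. Write $z=y+e+e'$, where $e_t:=D_t^m\eins_{\{|D_t^m|>\eta_m\}}$ for $1\le t\le n$. By (\ref{eq norm}), we have $\|e'\|\le\eta_m\sqrt n=o_\pr(\|z\|)$ and $\|y\|=O_\pr(\|z\|)$. So $\|e\|=O_\pr(\|z\|)$, and all terms containing $e'$ are negligible.

The term $\langle y,S^ky\rangle$ is centered with variance $O(n)$. For the mixed terms,
$$
 |\langle y,S^{\pm k}e\rangle|^2\le\|e\|^2\sum_ty_t^2\eins_{\{e_{t\mp k}\ne0\}},
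$$
and the last sum has expectation at most $np_m\ex[Z_0^2]=o(n)$. Finally, exchangeability and the Cauchy--Schwarz inequality give
$$
 \ex\Big[\frac{|\langle e,S^ke\rangle|}{\|e\|^2}\Big]\le(n-1)\,\ex\Big[\frac{|e_1e_2|}{\|e\|^2}\Big]\le\frac1n\,\ex\Big[\frac{\|e\|_1^2}{\|e\|^2}\Big]\le\frac1n\,\ex[\#\{t:e_t\ne0\}]=p_m.
$$
Together with (\ref{eq norm}) this completes Step 1.

\emph{Step 2.} We show that $\|x-c*z\|=o_\pr(\|z\|)$, where $c*z:=\sum_kc_kS^kz$. The innovations up to time $0$ contribute to $x_t$ an amount $R_t$. Since $b$ is nonincreasing,
$$
 |R_t|\le A_0^m+\sum_{j\ge0}b_{t+j}|Z_{-j}|.
$$
The last sum does not depend on $m$ and tends to $0$ almost surely as $t\to\infty$. So $\sum_{t=1}^nR_t^2=o_\pr(n)$. Next, $\|c^m*z-c*z\|\le\|c^m-c\|_1\|z\|$. It remains to consider the part of $c*z$ beyond time $n$. Its norm is at most $\sum_k|c_k|(\sum_{n-k<t\le n}z_t^2)^{1/2}$. By exchangeability and Jensen's inequality, the ratio of this bound to $\|z\|$ has expectation at most $\sum_k|c_k|\min\{1,k/n\}^{1/2}$, which tends to $0$. This completes Step 2.

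The ratios $\langle z,S^kz\rangle/\|z\|^2$ are bounded by $1$ in absolute value, and $c$ is summable. Steps 1 and 2 therefore give, for every $h\ge0$,
$$
 \frac{\langle x,S^hx\rangle}{\|z\|^2}=\sum_{j,k\ge0}c_jc_k\frac{\langle z,S^{h+k-j}z\rangle}{\|z\|^2}+o_\pr(1)=\sum_{k\ge0}c_kc_{k+h}+o_\pr(1).
$$
Since $\sum_kc_k^2\ge1$ and $\|z\|\to\infty$ in probability, (ii) follows.
\end{proof}

We now prove Theorem \ref{thm envelope}\,(ii). Consistency is Lemma \ref{lem upper}\,(ii) for a constant sequence of parameters. Suppose that robustness fails on $\cC_b\times\cM_0$ for a locally uniformly $\psi$-integrating set $\cM_0$. Then there are $\theta_m\to\theta$ in this set and integers $n_m$ such that $\rP(Q_{n_m}^{\theta_m},Q_{n_m}^\theta)$ stays away from $0$. Condition (\ref{eq ui}) holds, because $\psi_b/\psi$ is bounded, $(\mu_m)$ is tight, and
$$
 \int_{\{|z|>u\}}\psi\,d\mu_m\le\int\psi\eins_{\{\psi\ge\alpha\}}\,d\mu_m+\alpha\,\mu_m[|z|>u].
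$$
Along a subsequence, $n_m$ is constant or tends to infinity. The first case contradicts Lemma \ref{lem upper}\,(i) and the continuous mapping theorem. In the second case both laws converge to $\delta_{r_h(c)}$, which is again a contradiction.

The same argument proves Theorem \ref{thm ar}\,(ii). Indeed, a convergent sequence in $\cC_{\rm AR}$ lies in $\cC_b$ for $b_k=q^k$ and some $q\in(0,1)$. For this envelope $\psi_b/\psi_{\log}$ is bounded, by (\ref{eq counting}).\qed

\subsection{Proof of Theorem \ref{thm yw}}

For $\mu\in\cM_0$ the vector $\bX$ has a Lebesgue density, and $\widehat a_n$ is continuous away from the origin. So the continuous mapping theorem applies, and sufficiency follows as in Section \ref{sec upper}.

For necessity we use L\'evy's inequality; see Proposition 2.3 in \cite{LT91}. It states that $\pr[\sup_k|\xi_k|>u]\le2\,\pr[|\sum_k\xi_k|>u]$ for $u>0$ and any almost surely convergent series of independent symmetric variables $\xi_k$.

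Fix $c^{(a)}\in\cC_0$ with $a\ne0$, and assume that $\cM_0$ is not locally uniformly $\psi_{\log}$-integrating. Then there are $\eta>0$, $u_m\to\infty$, and $\mu_m\to\mu$ in $\cM_0$ with $\int_{\{|z|>u_m^2\}}\psi_{\log}\,d\mu_m>\eta$. If $|z|>u_m^2\ge1$, at least $\log|z|/(2\log(1/|a|))$ integers $k\ge0$ satisfy $|a^kz|>u_m$. So there is an $\eta_1>0$ such that, for large $m$ and innovations of law $\mu_m$,
$$
 \sum_{k\ge0}\pr[|a^kZ_{1-k}|>u_m]\ge2\eta_1.
$$
Let $(Z_s')$ be an independent copy of $(Z_s)$, and set $\xi_k:=a^k(Z_{1-k}-Z_{1-k}')$. By tightness, $\pr[|Z_s'|\le u_m/2]\ge1/2$ for large $m$. Hence $\sum_k\pr[|\xi_k|>u_m/2]\ge\eta_1$, and so $\pr[\sup_k|\xi_k|>u_m/2]\ge1-e^{-\eta_1}$. The series $\sum_k\xi_k$ is the difference of two copies of $X_1$. L\'evy's inequality thus yields
$$
 \pr^{(c^{(a)},\mu_m)}[|X_1|>u_m/4]\ge(1-e^{-\eta_1})/4=:\eta_2.
$$
The laws of $X_2-aX_1=Z_2$ are tight, and $\widehat a_2(x)=2x_1x_2/(x_1^2+x_2^2)$. With $\tau:=2a/(1+a^2)$ it follows that
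$$
 \liminf_{m\to\infty}\pr^{(c^{(a)},\mu_m)}[|\widehat a_2-\tau|\le\varepsilon]\ge\eta_2\qquad\mbox{for every }\varepsilon>0.
$$
If $(\widehat a_n)$ were robust on $\cC_0\times\cM_0$, the Portmanteau theorem would give $\pr^{(c^{(a)},\mu)}[\widehat a_2=\tau]\ge\eta_2$. But $\{\widehat a_2=\tau\}$ is a Lebesgue null set in $\R^2$, and $(X_1,X_2)$ has a density. So $(\widehat a_n)$ is not robust on $\cC_0\times\cM_0$.\qed

\end{document}
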